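# LOSSLESS PULLBACK: THE EXACT LATENT WIDTH OF SHAPLEY ATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be split into an encoder and a head in many ways. Its Shapley values are the same for every split, but attributions computed through the representation are not. PullSHAP has two structural errors, representation distortion and allocation mismatch, and both depend on the split. We ask whether a model can be refactored so that both vanish for every baseline and explicand, and how wide the representation must be.

The known sufficient condition fails at every finite width, even for $e^{x_1x_2}$. Nevertheless, every smooth model admits such a factorization through a fixed encoder that lists powers of each feature. For $d\ge7$ features and a head of class $C^k$, the required width is exactly $d\min\{3k,d\}$. This width suffices for all smooth models. It is necessary for generic ones, even when the encoder is tailored to the model. Thus $C^1$ heads need $3d$ latent coordinates, whereas smooth heads need $d^2$.

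## 1 Introduction

A predictor $F:\mathbb R^d\to\mathbb R$ has many factorizations $F=f\circ p$. PullSHAP (Anonymous, 2027) approximates its Shapley values by multiplying a path-averaged Jacobian of $p$ with a path-averaged gradient of $f$. Its authors bound the error by representation distortion, allocation mismatch and quadrature error, and they observe that these terms depend on the factorization. This suggests a design question: *can a given model be refactored so that both structural terms vanish for all inputs, and at what latent dimension?* We call such a factorization *lossless*.

Existing exactness results are restrictive. Integrated gradients (IG) agrees with the Shapley value on all pairs of inputs precisely for multilinear-plus-additively-separable functions (Sun & Sundararajan, 2011). The exact regime of Anonymous (2027) imposes the same form on a latent surrogate. We show that no finite width extends this regime to all smooth models (T1). We also prove a width lower bound for every lossless factorization of a generic model (T2).

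We then construct factorizations that attain this bound (T3). Path allocation sees only finitely many moments of the gap between the surrogate and the multilinear extension of the game. These moments can be cancelled by changing the head away from the image of the encoder. Writing $r_k(F)$ for the least lossless width with a $C^k$ head, we obtain

$$
\max_{F\in C^\infty(\mathbb R^d)} r_k(F)=d\,\min\{3k,\;d\}\qquad(d\ge7,\ 1\le k\le\infty).\tag{1}
$$

**Contributions.** We give (i) one encoder through which PullSHAP can be made exact for every smooth model, and (ii) a matching lower bound at every order of head smoothness. The results concern existence and width. They do not give a faster algorithm for Shapley values.

## 2 Problem Setup

Let $F\in C^\infty(\mathbb R^d)$ and $k\in\{1,2,\dots,\infty\}$. A *$C^k$ factorization of width $r$* consists of a smooth $p:\mathbb R^d\to\mathbb R^r$ and a head $f\in C^k(\mathbb R^r)$ with $F=f\circ p$.

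For a baseline $x^0$ and explicand $x$, put $v=x-x^0$ and $x_S=x^0+\mathbf 1_S\odot v$. The target $\phi^{\rm Sh}$ is the Shapley value of $S\mapsto F(x_S)-F(x^0)$. Following Anonymous (2027), define

$$
a_j=v_j\int_0^1\partial_jp(x^0+sv)\,ds,\qquad
h(u)=f\Big(p(x^0)+\sum_ju_ja_j\Big),\qquad
D_p(S)=\Big\|p(x_S)-p(x^0)-\sum_{j\in S}a_j\Big\|.
$$

For a function $W$ of $u\in[0,1]^d$, write $\mathrm{AS}_j(W)=\int_0^1\partial_{u_j}W(s\mathbf 1)\,ds$. PullSHAP is $\phi^{\rm Pull}=\mathrm{AS}(h)$. The mismatch $\mathcal I_j(h)$ is the absolute difference between $\mathrm{AS}_j(h)$ and the $j$th Shapley value of $S\mapsto h(\mathbf 1_S)-h(0)$.

A factorization is **lossless** if $D_p(S)=0$ and $\mathcal I_j(h)=0$ for all $x^0,x,S,j$. Let $r_k(F)$ be the least width of a lossless $C^k$ factorization.

Taking $S$ to be each singleton and then $[d]$ shows that zero distortion forces an additive encoder, $p(x)=\sum_jp_j(x_j)$. Conversely, additive encoders have zero distortion. Hence a factorization is lossless exactly when $p$ is additive and $\phi^{\rm Pull}=\phi^{\rm Sh}$ for all pairs. The curves $p_j$ may share latent coordinates.

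**Two-point laws.** Let $X$ have independent coordinates, with $X_j=x_j$ with probability $u_j$ and $X_j=x_j^0$ otherwise. Owen's (1972) formula states that $\phi^{\rm Sh}=\mathrm{AS}(\mathbb EF(X))$. For additive $p$ we have $h=f(\mathbb Ep(X))$, so losslessness becomes

$$
\mathrm{AS}(H)=0\ \text{ for all }x^0,x,\qquad H=f(\mathbb Ep(X))-\mathbb EF(X).\tag{2}
$$

For one feature, with its index suppressed, put

$$
m=\tfrac12(x^0+x),\quad \sigma=1-2u,\quad \beta=\sigma v,\quad t=u(1-u)v^2,\quad \xi=m-\tfrac12\beta .
$$

Then $\xi$ and $t$ are the mean and variance of $X$, and $v^2=\beta^2+4t$. Since $(X-\xi)^2=\beta(X-\xi)+t$, the central moments satisfy $\mu_{n+1}=\beta\mu_n+t\mu_{n-1}$. Thus, for constants $c_{n,b}$,

$$
\mu_n=t\beta^{n-2}+\sum_{2\le b\le n/2}c_{n,b}\,t^b\beta^{n-2b}\qquad(n\ge2).\tag{3}
$$

## 3 Why Lossless Pullback Needs Width

We first show that the known sufficient condition cannot cover all models.

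**Theorem 1 (Limit of the Classical Criterion).** *Let $d\ge2$ and $F(x)=e^{x_1x_2}$. No finite-width $C^1$ factorization with an additive encoder makes $h$ multilinear plus additively separable for all $x^0,x$.*

*Proof idea.* That form of $h$ confines the functions $y\mapsto e^{yz}-1$ to a space of dimension at most $r$. Appendix A.1 has the details.

The next bound applies to every lossless factorization. We give $C^\infty(\mathbb R^d)$ the topology of locally uniform convergence of all derivatives.

**Theorem 2 (Generic Width Lower Bound).** *Let $d\ge2$ and $1\le k\le\infty$. On an open dense subset of $C^\infty(\mathbb R^d)$,*

$$r_k(F)\ge d\min\{3k,d\}.$$

*This subset contains polynomials. For every sufficiently large number of hidden units, it also contains almost every one-hidden-layer tanh network.*

*Proof idea.* Varying the other $d-1$ features in (2) forces $d-1$ moments of a mixed difference of $H$ to vanish along every chord of $p_j$. Shrinking the chord then gives

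$$
\partial_j^nF(x)=\nabla f(p(x))\cdot p_j^{(n)}(x_j)+e_{j,n}(x),\qquad 1\le n\le\min\{3k,d\},\tag{4}
$$

where the mixed difference of $e_{j,n}$ in all features other than $j$ is zero. The ordinary chain rule gives this only for $n=1$. The single vector $\nabla f(p(x))$ must therefore carry $d\min\{3k,d\}$ derivatives of $F$, and a parameter count finishes the argument. See Appendices A.2 and A.3.

## 4 Moment-Encoder Pullability

Define the *moment encoder*

$$M_K(x)=(x_j,x_j^2,\dots,x_j^K)_{j\in[d]}\in\mathbb R^{dK}.$$

**Theorem 3 (Moment-Encoder Universality).** *Let $F\in C^\infty(\mathbb R^d)$.*

*(a) For every finite $k\ge1$ there is a lossless factorization $F=f\circ M_{3k}$ with $f\in C^k$.*

*(b) There is a lossless factorization $F=f\circ M_{\max\{d,7\}}$ with $f\in C^\infty$.*

*Proof idea.* The latent point $\mathbb EM_K(X)$ lists the first $K$ moments of every $X_j$. Taylor expansion about the mean therefore gives a head that approximates $\mathbb EF(X)$. Its error splits into terms indexed by nonempty sets $B$ of features. The term for $B$ is multilinear in the $u_j$ outside $B$, so its allocation depends on finitely many moments.

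We cancel those moments with a correction that vanishes on the image of $M_K$. This creates new errors only for larger sets, so the process terminates.

**Regularity of the corrections.** Three moments determine a two-point law, which lets the head recover the chord on which it is evaluated. Each derivative of this recovery costs a factor $|v_j|^{-3}$. The error has order $|v_j|^{K+1}$, so $K=3k$ allows $k$ derivatives.

A smooth head must instead use polynomial corrections at every finite order in $v_j$. Enough such polynomials exist when $K=d\ge7$. Appendix B proves both parts.

## 5 Exact Width and Its Consequences

Theorems 2 and 3 together answer the question.

**Corollary 4 (Width–Smoothness Law).** *If $d\ge7$ or $d\ge3k$, then $r_k(F)\le d\min\{3k,d\}$ for every smooth $F$, with equality on an open dense set.*

Each additional derivative of the head costs three channels per feature, until there are $d$ channels per feature. Further smoothness is then free. For a generic model, fitting the encoder to the model saves no coordinates.

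**Relation to IG.** For the encoder $M_K$, the value $\phi_j^{\rm Pull}$ is the sum of the latent integrated gradients over the $K$ channels of feature $j$. Thus the Shapley values of any smooth model are grouped integrated gradients of a single $C^1$ function of $3d$ variables. The same function serves every baseline, so averaging over a background sample also recovers interventional SHAP exactly.

## 6 A Worked Example

Let $F=x_1^4x_2x_3$, and take

$$
p(x)=(x_1,x_1^2,x_1^3,x_2,x_3),\qquad
f(z)=(5z_1^4-10z_1^2z_2+4z_1z_3+2z_2^2)\,z_4z_5 .
$$

Then $F=f\circ p$. The head replaces the fourth central moment of $X_1$ by twice its squared variance. With $\tau=u_1(1-u_1)$,

$$H=v_1^4\,\tau(5\tau-1)\,\xi_2\xi_3 .$$

The function $\tau(5\tau-1)$ has integral zero and is symmetric about $1/2$, so it is orthogonal to affine functions. Hence $\mathrm{AS}_2(H)=\mathrm{AS}_3(H)=0$. The three allocations sum to zero, so the factorization is lossless, although $h$ lies outside the classical class. From $0$ to $\mathbf 1$, PullSHAP gives $(\frac13,\frac13,\frac13)$, while IG gives $(\frac23,\frac16,\frac16)$.

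For $x_1^4x_2x_3x_4$ the same replacement fails, because $\int_0^1u_1^2\tau(5\tau-1)\,du_1=-1/420$. Each new feature tests one more moment. This is the source of the quadratic width.

## 7 Related Work

**Exact path and propagation rules.** Owen (1972) writes the Shapley value as a path allocation of a multilinear function, which here depends on the pair $(x^0,x)$. Sun & Sundararajan (2011, Theorem 4.4) characterize agreement on all pairs without an encoder. Their converse does not constrain our heads, whose endpoints are restricted to the image of $p$. The propagation rule of Chen et al. (2022) is exact for compositions of linear models. The closest result is the exact regime of Anonymous (2027). Theorems 1 and 3 show that this regime omits smooth models and that exact pullback extends to all of them.

**Feature lifts and moments.** Heidari et al. (2026) use feature-wise lifts, including powers, and compute Shapley values of surrogates that are multilinear in the lifted features. Ancona et al. (2019) propagate coalition means and variances to approximate Shapley values. Our initial Taylor head is in the same spirit, and the corrections make it exact. Anders et al. (2020) use the freedom to change a function off a manifold to manipulate explanations. We use that freedom in latent space.

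**Analytic tools.** A symmetric tensor field of rank $n$ is determined by its first $n+1$ momentum ray transforms (Sharafutdinov, 1994; Krishnan et al., 2019). The test function in Lemma 5 is a weak form of the identity behind that result. Our parameter count follows the idea in Hilbert's (1902) discussion of his thirteenth problem, and the smooth construction uses Borel summation (Hörmander, 1983, §1.2). The gap between linear $C^1$ width and quadratic smooth width resembles the one for isometric embeddings (Nash, 1954; 1956), though no embedding theorem is used.

## 8 Discussion and Limitations

The lower bound concerns factorizations in which both structural errors vanish. A non-additive encoder could have nonzero distortion and still give exact attributions through cancellation. We do not determine the least width in that larger class. Our bounds also leave a gap when $2\le d\le6$ and $3k>d$.

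The heads are assembled over all subsets of features and may be expensive to evaluate. We assume exact integration and make no claim that training finds these heads. Structured models can need far less than the generic width, and the width needed for a prescribed nonzero error remains open.

## Reproducibility and AI Use Statement

The paper uses no experiments, and the appendices contain the full proofs. It was written by an AI system. The proofs have not been machine-checked or independently reviewed.

## References

M. Ancona, C. Öztireli, and M. Gross. Explaining deep neural networks with a polynomial time algorithm for Shapley value approximation. *ICML*, 2019.

C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.

Anonymous. PullSHAP: Principled attribution pullback through learned representations. Under review at *ICLR*, 2027.

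H. Chen, S. Lundberg, and S.-I. Lee. Explaining a series of models by propagating Shapley values. *Nature Communications*, 13:4512, 2022.

F. Heidari, C. Li, and G. Rabusseau. Tractable Shapley values and interactions via tensor networks. *AISTATS*, 2026. arXiv:2510.22138.

D. Hilbert. Mathematical problems. *Bulletin of the AMS*, 8:437–479, 1902.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

V. Krishnan, R. Manna, S. Sahoo, and V. Sharafutdinov. Momentum ray transforms. *Inverse Problems and Imaging*, 13, 2019. arXiv:1808.00768.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63:20–63, 1956.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

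V. Sharafutdinov. *Integral Geometry of Tensor Fields*. VSP, 1994.

Y. Sun and M. Sundararajan. Axiomatic attribution for multilinear functions. *ACM EC*, 2011. Full version: arXiv:1102.0989.

## A Proofs for the Lower Bounds

### A.1 Proof of Theorem 1

Take $x^0=0$ and $x=(y,z,0,\dots,0)$. If $h$ has the stated form, then $h(u_1,1,0,\dots,0)-h(u_1,0,0,\dots,0)$ is affine in $u_1$. Its increment over $[0,1]$ equals its derivative at $0$, so

$$
e^{yz}-1=\big[\nabla f(p(0,z,0,\dots,0))-\nabla f(p(0))\big]\cdot\big[p_1(y)-p_1(0)\big].
$$

The functions $y\mapsto e^{yz}-1$ therefore span a space of dimension at most $r$. But they are linearly independent for distinct nonzero $z$. □

### A.2 Rigidity along short chords

**Lemma 5.** *Let $\gamma$ be a smooth curve in a Euclidean space, and let $\Phi$ be a $C^k$ function on that space with $\Phi\circ\gamma=0$. Let $n$ be an integer with $2\le n\le3k$. Suppose that*

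$$\int_0^1s^i\,\Phi\big((1-s)\gamma(y)+s\gamma(y')\big)\,ds=0$$

*for all $y,y'\in\mathbb R$ and $0\le i\le n-2$. Then $\nabla\Phi(\gamma(y))\cdot\gamma^{(n)}(y)=0$ for all $y$.*

*Proof.* By translation, it suffices to show that $A=\nabla\Phi(\gamma(0))\cdot\gamma^{(n)}(0)$ is zero. Each $(\xi,t,\beta)$ with $t>0$ determines the law of a two-point variable $X$. Put

$$\Psi_\varepsilon(\xi,t,\beta)=\varepsilon^{-n}\,\Phi\big(\mathbb E\gamma(\varepsilon X)\big).$$

All error terms below are uniform on bounded sets as $\varepsilon\downarrow0$.

**Step 1: expansion in $\beta$.** Taylor's theorem gives $\mathbb E\gamma(\varepsilon X)=\zeta+\rho+O(\varepsilon^{n+1})$, where

$$
\zeta=\gamma(\varepsilon\xi)+\tfrac12\varepsilon^2t\,\gamma''(\varepsilon\xi),\qquad
\rho=\sum_{i=3}^n\frac{\varepsilon^i\mu_i}{i!}\gamma^{(i)}(\varepsilon\xi).
$$

The point $\zeta$ does not depend on $\beta$, and $\rho=O(\varepsilon^3)$. Expand $\Phi$ about $\zeta$ to order $\lceil n/3\rceil\le k$. The remainder is $o(\varepsilon^n)$, as is each term containing $\mu_{i_1}\cdots\mu_{i_\ell}$ with $i_1+\dots+i_\ell>n$. By (3), each remaining product with $\ell\ge1$ has degree at most $n-2\ell$ in $\beta$. Hence

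$$\Psi_\varepsilon=P_\varepsilon+o(1),$$

where $P_\varepsilon$ is a polynomial in $\beta$ of degree at most $n-2$, with coefficients continuous in $(\xi,t)$.

The coefficient of $\beta^{n-2}$ is $tA/n!+o(1)$. For $n\ge3$ it comes only from the term linear in $\mu_n$. For $n=2$ it is $\varepsilon^{-2}\Phi(\zeta)$, and we use $\Phi\circ\gamma=0$. No bound on the lower coefficients is needed.

**Step 2: extracting the top coefficient.** The two values of $X$ are the roots of $y^2-ay-b$, where

$$a=2\xi+\beta,\qquad b=t-\xi^2-\beta\xi .$$

The map $(\xi,t,\beta)\mapsto(\xi,a,b)$ preserves volume, and $t>0$ means that $\xi$ lies between the roots. Choose a nonzero smooth $\psi(a,b)\ge0$ supported near $(0,1)$. Its support within $\{t>0\}$ is bounded.

In the new coordinates $\partial_\beta=\partial_a-\xi\partial_b$. Thus, for fixed $(a,b)$, the function $\partial_\beta^{n-2}\psi$ is a polynomial in $\xi$ of degree at most $n-2$. Since $\xi$ is an affine parameter on the chord, the hypothesis gives

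$$\int_{t>0}\Psi_\varepsilon\,\partial_\beta^{n-2}\psi\;d\xi\,dt\,d\beta=0 .$$

Replace $\Psi_\varepsilon$ by $P_\varepsilon+o(1)$ and integrate the polynomial part by parts $n-2$ times in $\beta$. The lower coefficients disappear. Letting $\varepsilon\to0$ gives $A\int_{t>0}t\psi=0$, so $A=0$. □

### A.3 Proof of Theorem 2

Put $K=\min\{3k,d\}$, and let $F=f\circ p$ be a lossless $C^k$ factorization of width $r$.

**Step 1: vanishing chord moments.** For each $l\ge2$, fix numbers $z_l,z_l'$. Let $\Delta_l$ take the value at $x_l^0=x_l=z_l'$ minus the value at $x_l^0=x_l=z_l$, and put $\Delta_T=\prod_{l\in T}\Delta_l$. We claim that for nonempty $T\subseteq\{2,\dots,d\}$,

$$\int_0^1s^i\,\Delta_TH(s\mathbf 1)\,ds=0,\qquad 0\le i<|T|,\tag{5}$$

whatever the endpoints of the remaining features.

Write $H^z$ for $H$ with $x_l^0=x_l=z$. The definition of $H$ gives, uniformly in $u$,

$$
\lim_{x_l\to x_l^0=z}\frac{\partial_{u_l}H}{v_l}=\partial_zH^z,\qquad
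\partial_{x_l}H\big|_{x_l=x_l^0=z}=u_l\,\partial_zH^z.\tag{6}
$$

Divide $\mathrm{AS}_l(H)=0$ by $v_l$, use the first identity, and integrate in $z$. This proves (5) for $T=\{l\}$.

Now suppose (5) holds for $(T,i)$, and let $l\notin T\cup\{1\}$. Applying $\Delta_l$ proves it for $(T\cup\{l\},i)$. Differentiating in $x_l$, using the second identity in (6), and integrating in $z$ proves it for $(T\cup\{l\},i+1)$. The claim follows by induction. Every $\Delta_TH$ is $C^1$, so this step needs only $f\in C^1$.

**Step 2: the identity (4).** Take $T=\{2,\dots,d\}$ and set

$$
\gamma(y)=\big(p_1(y),\,\Delta_TF(y,\cdot)\big),\qquad
\Phi(\zeta,\eta)=\Delta_Tf\Big(\zeta+\sum_{l\ge2}p_l(\cdot)\Big)-\eta .
$$

Then $\Phi\circ\gamma=0$ and $\Delta_TH=\Phi(\mathbb E\gamma(X_1))$. By (5), Lemma 5 applies for $2\le n\le K$. It gives

$$\Delta_T\big[\nabla f(p(x))\cdot p_1^{(n)}(x_1)-\partial_1^nF(x)\big]=0 .$$

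For $n=1$ this is the chain rule. The same argument applies to every feature, which proves (4).

**Step 3: counting parameters.** Fix a product grid $\Gamma$ with $N>2d^2K^2$ points per axis, and define

$$J(F)=\big(\partial_j^nF(x)\big)_{j\in[d],\,n\in[K],\,x\in\Gamma}\in\mathbb R^{dKN^d}.$$

Suppose $r<dK$. After padding with zeros, we may take $r=dK-1$. By (4), $J(F)$ is the value of a fixed polynomial map in the following parameters:

- The vectors $\nabla f(p(x))$, $x\in\Gamma$, contribute $rN^d$ parameters.
- The vectors $p_j^{(n)}(x_j)$ contribute $rdKN$ parameters.
- Each of the $dK$ arrays $e_{j,n}|_\Gamma$ lies in a fixed subspace of dimension $N^d-N(N-1)^{d-1}\le dN^{d-1}$.

The total is at most $(dK-1)N^d+2d^2K^2N^{d-1}<dKN^d$. The coordinates of the map are therefore algebraically dependent. So there is a nonzero polynomial $P$, independent of $F,p,f$, such that $r_k(F)<dK$ implies $P(J(F))=0$.

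**Step 4: genericity.** The set $\mathcal U=\{F:P(J(F))\ne0\}$ is open. By Hermite interpolation it contains a polynomial $F_0$. For any $F$, the function $\theta\mapsto P(J((1-\theta)F+\theta F_0))$ is a nonzero polynomial. Hence $\mathcal U$ is dense.

The span of the functions $\tanh(a\cdot x+b)$ is dense in $C^K(\mathbb R^d)$ for locally uniform convergence of derivatives up to order $K$ (Pinkus, 1999, Theorem 4.1). Some tanh network therefore lies in $\mathcal U$. For networks with at least that many units, $P\circ J$ is a nonzero real-analytic function of the parameters, so its zero set has measure zero. □

## B Proofs for the Moment Encoder

We may assume $d\ge7$. Otherwise, add dummy features, construct the head, and fix the added features at zero. Throughout, either $k<\infty$ and $K=3k$, or $k=\infty$ and $K=d$.

### B.1 Coordinates and moments

For a function $g$ on $\mathbb R^{dK}$, write $[g]=g(\mathbb EM_K(X))$, a function of $(m,v,u)$. Central moments are polynomials in raw moments. By (3) and the identity $t^b\beta^i=t^{b-1}(t\beta^i)$, a triangular polynomial change of variables gives latent coordinates $\xi_j,w_{j,0},\dots,w_{j,K-2}$ with

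$$[\xi_j]=m_j-\tfrac12\beta_j,\qquad [w_{j,i}]=t_j\beta_j^i .$$

The image of $M_K$ is $\{w=0\}$.

A smooth function is *divisible by $v_j^n$* if its $v_j$-derivatives of order below $n$ vanish on $\{v_j=0\}$. If this holds for several $j$, Taylor's formula writes it as $\prod_jv_j^n$ times a smooth function. A function is *flat* on a set if its derivatives of all orders, including order zero, vanish there.

Fix a nonempty $B\subseteq[d]$, and let $z\in\mathbb R^{B^c}$ denote the other input features.

- A **$B$-term** is a smooth function $W(m_B,v_B,u_B,z)$ that is divisible by $v_j^{K+1}$ for each $j\in B$, vanishes at $u_B=\mathbf 0$ and $u_B=\mathbf 1$, and is invariant under $(v_B,u_B)\mapsto(-v_B,\mathbf 1-u_B)$.
- A **partial head** is a function $G(\xi_B,w_B,z)$ such that every $\partial_z^\alpha G$ is $C^k$, and $[G]$ is smooth and divisible by $v_j^{K+1}$ for each $j\in B$. Here the brackets act only on the features in $B$.

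For a partial head, setting $v_B=0$ shows that $G=0$ on $\{w_B=0\}$. Also, $\xi_j,t_j,\beta_j$ are invariant under the reflection above. Hence $[G]$ is a $B$-term.

Fix $j_0\in B$. With $\sigma=1-2s$, let $\Lambda W$ be the vector with entries

$$
\Lambda_{0,i}W=\int_0^1W(s\mathbf 1)\,\sigma^i\,ds,\qquad
\Lambda_{j,i}W=\int_0^1\partial_{u_j}W(s\mathbf 1)\,\sigma^i\,ds,
$$

for $0\le i\le d-2$ and $j\in B\setminus\{j_0\}$. The *parity* of entry $(0,i)$ is that of $i$, and the parity of entry $(j,i)$ is that of $i+1$.

A smooth vector $L(m_B,v_B,z)$ with these indices is **admissible** if it is divisible by $v_j^{K+1}$ for each $j\in B$, and each entry of parity $\pi$ is multiplied by $(-1)^\pi$ under $v_B\mapsto-v_B$. The substitution $s\mapsto1-s$ shows that $\Lambda W$ is admissible for every $B$-term $W$.

### B.2 Profiles and their lifts

**Lemma 6 (Profiles).** *For $j\in B$, let $\delta_j\ge d-3$ be an integer. Let $\omega_j\ge0$ be smooth on $[0,1]$, symmetric about $1/2$, and positive at $1/2$. Then $\Lambda$ maps the span of*

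$$\prod_{j\in B}\omega_j(u_j)\,\sigma_j^{i_j},\qquad 0\le i_j\le\delta_j,\quad i_j\equiv\delta_j\pmod 2,$$

*onto the vectors supported on entries of parity $\sum_j\delta_j$.*

*Proof.* Write $\delta_j=\pi_j+2e_j$ with $\pi_j\in\{0,1\}$. Put $\pi=\sum\pi_j$, $E=\sum e_j$, $y_j=\sigma_j^2$ and $\omega(s)=\prod_j\omega_j(s)$. The span consists of the functions

$$W=Q(y)\prod_j\omega_j(u_j)\sigma_j^{\pi_j},\qquad \deg_{y_j}Q\le e_j .$$

Entries of the other parity vanish by symmetry.

We use the following fact. For integers $c\ge0$ and $N\ge1$, a polynomial $q$ of degree below $N$ can be chosen to give any prescribed values to

$$\int_0^1\omega\,\sigma^{c+i}q(\sigma^2)\,ds,\tag{7}$$

where $i$ runs through the first $N$ nonnegative integers of the parity of $c$. Indeed, the matrix of this system is the Gram matrix of $1,\sigma^2,\dots,\sigma^{2N-2}$ for the weight $\omega\sigma^{2\lceil c/2\rceil}$.

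Put $e=\lfloor(d-3)/2\rfloor\ge2$, so that every $e_j\ge e$.

**Step 1: value entries.** The restriction of $Q$ to the diagonal can be any polynomial of degree at most $E$. By (7), it suffices that at most $E+1$ indices $i\le d-2$ have the parity of $\pi$. If $|B|=1$, all these indices satisfy $i\le\delta_{j_0}$, as required. If $|B|\ge2$, their number is at most $\lfloor d/2\rfloor\le e+2\le E$.

**Step 2: derivative entries.** For $j\ne j_0$, take $Q=(y_j-y_{j_0})\widetilde Q$. The diagonal restriction $q$ of $\widetilde Q$ can be any polynomial of degree at most $E-2$. On the diagonal, $W$ vanishes, as does $\partial_{u_l}W$ for $l\notin\{j,j_0\}$, while

$$\partial_{u_j}W=-4\omega\,\sigma^{\pi+1}q(\sigma^2).$$

So this choice changes only the entries $(j,i)$. By (7), it suffices that the number $N_1$ of indices $i\le d-2$ with the parity of $\pi+1$ is at most $E-1$.

Unless $d$ is even and $\pi$ is odd, we have $N_1=e+1\le2e-1\le E-1$. In the remaining case $N_1=e+2$ and every $\delta_j\ge2e+1$. Then either $|B|\ge3$, or one of the two $\delta_j$ is even. Both possibilities give $E\ge2e+1$, so again $N_1\le E-1$. □

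Fix a smooth $\chi\ge0$, compactly supported in $(0,1)$, symmetric about $1/2$ and positive there.

**Lemma 7 (Lifting).** *Let $Y\subseteq B$, and let $c(m_Y,v_Y,\zeta)$ be smooth. Suppose that for each $j\in Y$ it has the parity of $i_j$ in $v_j$ and is divisible by $v_j^{3k+1}$. For $k=\infty$, divisibility means flatness on $\{v_j=0\}$. Then*

$$c\prod_{j\in Y}\chi(u_j)\sigma_j^{i_j}=[G]\tag{8}$$

*for a function $G(\xi_Y,w_Y,\zeta)$ such that every $\partial_\zeta^\alpha G$ is $C^k$.*

*Proof.* The case $Y=\varnothing$ is trivial. For each feature in $Y$, on $\{w_0>0\}$, define

$$\beta=w_1/w_0,\quad v=\sqrt{\beta^2+4w_0},\quad u=\tfrac12(1-\beta/v),\quad m=\xi+\tfrac12\beta .$$

Define $G$ by substituting these into the left side of (8), and set $G=0$ if some $w_{j,0}\le0$. The formulas recover $(m_j,v_j,u_j)$ up to $(v_j,u_j)\mapsto(-v_j,1-u_j)$, which leaves that side unchanged. If some $t_j=0$, both sides of (8) vanish. Thus (8) holds.

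For regularity, let $k$ be finite. Where $u\in\operatorname{supp}\chi$, the identity $w_0=u(1-u)v^2$ gives $v\asymp\sqrt{w_0}$. Under $(w_0,w_1)\mapsto(\lambda^2w_0,\lambda^3w_1)$, the functions $\beta,v$ have degree one and $u$ has degree zero. The slice $\{v=1,\ u\in\operatorname{supp}\chi\}$ is compact in $\{w_0>0\}$. Hence, for bounded $v$, derivatives of order $\ell\ge1$ in $(w_0,w_1)$ are $O(v^{1-3\ell})$ for $\beta$ and $v$, and $O(v^{-3\ell})$ for $u$.

The function $c$ contains the factor $\prod_jv_j^{3k+1}$. By the product and chain rules, every derivative of $G$ of order at most $k$ is $O(\prod_j\sqrt{w_{j,0}})$ on bounded sets. These derivatives tend to zero at the boundary, so the extension by zero is $C^k$. The same argument applies to $\partial_\zeta^\alpha G$. For $k=\infty$, apply it at every finite order. □

### B.3 Matching the moments

**Proposition 8.** *Every admissible $L$ equals $\Lambda[G]$ for some partial head $G$.*

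*Proof for $k<\infty$.* Split $L$ into components with a definite parity $\pi_j$ in each $v_j$. Each component keeps the divisibility of $L$ and is supported on entries of parity $\sum\pi_j$.

Use Lemma 6 with $\omega_j=\chi$ and $\delta_j\in\{d-3,d-2\}$ of parity $\pi_j$. Applying a fixed linear right inverse of $\Lambda$ to the component gives a finite sum of functions of the form (8). Since $K+1=3k+1$, Lemma 7 lifts each one to a partial head. Add these lifts.

*Proof for $k=\infty$.* Now $K=d$. List the subsets $Z\subseteq B$ in order of nonincreasing size. We repeatedly subtract vectors $\Lambda[G]$ from $L$, which preserves admissibility. After stage $Z$, the residual will be flat on $\{v_{Z'}=0\}$ for $Z'=Z$ and all earlier $Z'$. After the last stage, $Z=\varnothing$, it is identically zero.

Consider stage $Z$, and put $Y=B\setminus Z$.

**Step 1: one Taylor coefficient.** Let $L_n(m_B,v_Y,z)$ be the coefficient of $v_Z^n$ in the Taylor series of the current residual at $v_Z=0$. It is zero unless $n_j\ge d+1$ for all $j\in Z$, so consider only such $n$. For each $l\in Y$, it is flat on $\{v_l=0\}$, because $Z\cup\{l\}$ came earlier.

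Split $L_n$ by its parities $\pi_l$ in the variables $v_l$, $l\in Y$. Each component is supported on entries of parity $|n|+\sum\pi_l$. For $l\in Y$, choose $\omega_l=\chi$ and $\delta_l$ as in the finite case. For $j\in Z$, choose

$$b_j=\lceil n_j/d\rceil\ge2,\qquad \omega_j(u)=(u(1-u))^{b_j},\qquad \delta_j=n_j-2b_j .$$

Lemma 6 applies, since $n_j\ge(b_j-1)d+1$ gives

$$\delta_j\ge(b_j-1)(d-2)-1\ge d-3 .$$

Thus $v_Z^nL_n$ is the image under $\Lambda$ of a finite sum of terms

$$
c(m_Z,m_Y,v_Y,z)\prod_{l\in Y}\chi(u_l)\sigma_l^{i_l}\prod_{j\in Z}v_j^{n_j}\omega_j(u_j)\sigma_j^{i_j},\tag{9}
$$

where $c$ has the parity and flatness required by Lemma 7.

Each factor indexed by $Z$ equals $t^b\beta^i(\beta^2+4t)^{(\delta-i)/2}$, with its index suppressed. Its monomials are $t^{b'}\beta^{n-2b'}$ with $b'\ge b$. Since $n-2b'\le(d-2)b'$, each is a product of $b'$ of the functions $[w_0],\dots,[w_{d-2}]$.

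Replace $m_Z$ by $\xi_Z$ in (9), and apply Lemma 7 with $\zeta=(\xi_Z,z)$. This gives a smooth partial head $G_n$ that is polynomial in $w_Z$. Since $\xi_Z=m_Z$ when $v_Z=0$,

$$\Lambda[G_n]=v_Z^n\widetilde L_n,\qquad \widetilde L_n\text{ smooth},\quad \widetilde L_n|_{v_Z=0}=L_n .$$

Subtracting this vector cancels the coefficient of $v_Z^n$. Every other coefficient it changes has higher total degree. Moreover, $[G_n]$ is flat on $\{v_l=0\}$ for each $l\in Y$. We may therefore repeat the step through all $n$, in order of nondecreasing $|n|$.

If $Z=\varnothing$, there is only one coefficient, and the stage ends here.

**Step 2: summation.** Otherwise, $\sum_nG_n$ is a formal series $\sum_\alpha g_\alpha(\eta)w_Z^\alpha$, where $\eta=(\xi_B,w_Y,z)$. Each monomial comes from a single $n$, so its coefficient is smooth.

Choose a locally finite partition of unity $\rho_a(\eta)$ with compact supports, and a compactly supported cutoff $\psi(w_Z)$ equal to one near zero. The $C^{|\alpha|-1}$ norm of

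$$\rho_a(\eta)\,g_\alpha(\eta)\,w_Z^\alpha\,\psi(w_Z/\varepsilon)\tag{10}$$

is $O(\varepsilon)$. Choose $\varepsilon=\varepsilon_{a,\alpha}$ so that this norm is at most $2^{-|\alpha|}$. The sum $G$ of all terms (10) then converges locally uniformly with all derivatives.

The bracket of each term is divisible by $v_j^{d+1}$ for $j\in Z$ and is flat on $\{v_l=0\}$ for $l\in Y$. These properties pass to the limit, so $G$ is a partial head. Along $v_Z=0$, the Taylor series of $[G]$ is that of $\sum_n[G_n]$. Subtracting $\Lambda[G]$ from the residual at the start of the stage therefore makes it flat on $\{v_Z=0\}$.

Every earlier $Z'$ contains some $l\in Y$, so flatness on $\{v_{Z'}=0\}$ is preserved. This completes the stage. □

### B.4 Proof of Theorem 3

**Step 1: Taylor operators.** On smooth functions of feature $j$, with all other variables treated as parameters, define

$$
\mathsf E_jg=\mathbb Eg(X_j),\qquad
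\mathsf T_jg=\sum_{n=0}^K\frac{\mu_{j,n}}{n!}\,g^{(n)}(\xi_j),\qquad
\mathsf R_j=\mathsf T_j-\mathsf E_j .
$$

By Taylor's formula, $\mathsf R_jg$ is divisible by $v_j^{K+1}$. It vanishes at $u_j\in\{0,1\}$ and is invariant under $(v_j,u_j)\mapsto(-v_j,1-u_j)$.

Operators for different features commute, and a set subscript denotes their product. For a partial head $G$ on $B$,

$$
\mathsf T_{B^c}[G]=\mathsf E_{B^c}[G]+\sum_{\varnothing\ne C\subseteq B^c}\mathsf E_{(B\cup C)^c}\mathsf R_C[G].\tag{11}
$$

Each $\mathsf R_C[G]$ is a $(B\cup C)$-term. The moments $\mu_{j,n}$ with $n\le K$ are polynomials in the latent coordinates, and all $z$-derivatives of $G$ are $C^k$. So the left side of (11) is $[g]$ for some $g\in C^k(\mathbb R^{dK})$ that vanishes on $\{w=0\}$.

**Step 2: the moments determine the allocation.** Let $V$ be a $B$-term with $\Lambda V=0$. We claim that $\mathrm{AS}(\mathsf E_{B^c}V)=0$.

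The function $\mathsf E_{B^c}V$ is a sum of values of $V$ at hybrid points $z$, with weights multilinear in $u_{B^c}$. For $j\notin B$, its allocation integrates $V(s\mathbf 1)$ against polynomials of degree at most $d-|B|-1\le d-2$. For $j\in B\setminus\{j_0\}$, it integrates $\partial_{u_j}V(s\mathbf 1)$ against polynomials of degree at most $d-|B|\le d-2$. All these integrals vanish.

The allocations sum to the increment from $u=\mathbf 0$ to $u=\mathbf 1$, which is zero. So the allocation to $j_0$ vanishes too.

**Step 3: downward induction.** We claim that for every nonempty $B$ and every $B$-term $W$, there is $g\in C^k(\mathbb R^{dK})$, vanishing on $\{w=0\}$, with

$$\mathrm{AS}([g])=\mathrm{AS}(\mathsf E_{B^c}W).\tag{12}$$

Assume this for all strict supersets of $B$, which is vacuous when $B=[d]$. Proposition 8 gives a partial head $G$ with $\Lambda[G]=\Lambda W$. By Step 2, we may replace $W$ by $[G]$ in (12).

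The left side of (11) is the bracket of a function of the required kind. By induction, so is a function with the same allocation as each term of the sum in (11). Subtracting these functions proves the claim.

**Step 4: the head.** The same expansion, applied to $F$, gives

$$\mathsf T_{[d]}F=\mathbb EF(X)+\sum_{C\ne\varnothing}\mathsf E_{C^c}\mathsf R_CF .$$

The left side is $[f_0]$ for a smooth $f_0$ with $f_0\circ M_K=F$. Let $g_C$ be the function supplied by (12) for the $C$-term $\mathsf R_CF$, and set

$$f=f_0-\sum_{C\ne\varnothing}g_C .$$

Then $f\in C^k$ and $f\circ M_K=F$. For all $x^0,x$, we have $\mathrm{AS}([f])=\mathrm{AS}(\mathbb EF(X))$. By (2), the factorization is lossless. □
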